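\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{textcomp,fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\bigskip}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\cc}{\text{\normalfont\textcent}}
\newcommand{\lzero}{\ell_0}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\triplenorm}[1]{|||#1|||}
\newcommand{\proscal}[2]{\langle #1 , #2 \rangle}
\newcommand{\gauge}[2]{\|#2\|_{(#1)}^{\mathrm{sgn}}}
\newcommand{\level}[1]{\ell_0^{\leq #1}}

\title{A Counting Proof that the $l_0$ Pseudonorm\\ is Caprac-Convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $l_0$~pseudonorm of a vector of~$\RR^d$ is the size of its support.
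Chancelier and De~Lara have computed the conjugates of this function, and of
the characteristic functions of its level sets, for the constant along primal
rays coupling (Caprac). They have also shown that all these functions coincide
with their biconjugates. In this paper, we give a short proof of their whole
theorem. Both biconjugate formulas are read off a single inequality, obtained
by counting terms in a squared Euclidean distance, with no need to know the
conjugates. The conjugate formulas follow from the Cauchy-Schwarz inequality.
The proof uses no result of convex analysis.
\end{abstract}

\section{Introduction}

The \emph{$l_0$~pseudonorm} measures the sparsity of a vector by the size of
its support. The Fenchel conjugacy cannot tell it from the zero function, as
both have the same biconjugate. Chancelier and De~Lara discovered that nothing
is lost if the primal vector is normalized before the scalar product is taken.
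For this coupling, called Caprac (later, Capra), they proved two conjugate
formulas and two biconjugate formulas, for the $l_0$~pseudonorm and for its
level sets \cite[Theorem~8]{Suitable}; see also~\cite{Hidden}.

The earlier proofs that we know of reach the biconjugate of the
$l_0$~pseudonorm through its conjugate. In~\cite{Suitable}, the conjugate is
expressed by means of a sequence of norms, sparsity is characterized by the
index at which this sequence becomes stationary, and a limit is computed along
a dual ray. The level sets are treated separately, with $k$-support norms,
extreme points and the compactness of convex hulls. The proof
in~\cite[Proposition~7 and Theorem~8]{Factorization} covers more norms than the
Euclidean one. It shows that points far enough on a dual ray are subgradients,
by a similar analysis and a subdifferential formula from~\cite{Rays}. The
subdifferential is made explicit in~\cite[Theorem~4]{Subdifferential}. A
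passage from a function to its level sets, by convex factorization, is given
in~\cite[Proposition~3.1]{Sets}.

In this paper, we obtain the biconjugates without computing any conjugate. To
make a vector sparser, one has to erase components, and each erased component
adds at least a fixed amount to the squared distance travelled. Now, on the
unit sphere, the squared distance to a given point is an affine function. This
yields a subgradient in three lines (Lemma~\ref{le:counting}), and both
biconjugate formulas follow at once.

What we contribute is this direct argument. The choice of the dual ray comes
from~\cite{Suitable}, and the existence of subgradients on it
from~\cite{Factorization}. The counting estimate is the one behind hard
thresholding~\cite{Blumensath-Davies}, and supporting a nonconvex function by
concave quadratics is a classic device \cite[\S11.L]{Rockafellar-Wets}. Our
computation of the conjugates is a shortened form of the one
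in~\cite{Suitable}. No result of these works is used in our proofs.

We proceed as follows. Sect.~\ref{sec:coupling} contains the definitions. In
Sect.~\ref{sec:proof}, we prove the counting inequality, then the theorem of
Chancelier and De~Lara, and then its corollary on the sphere.
Appendix~\ref{sec:appendix} holds two complements, on which
Sect.~\ref{sec:proof} does not depend.

\section{Background on the Caprac coupling}
\label{sec:coupling}

We recall the Caprac conjugacy in~\S\ref{sec:conjugates}, and the functions to
which it will be applied in~\S\ref{sec:lzero}. The space~$\RR^d$, where
$d \geq 1$, carries its usual scalar product $\proscal{\cdot}{\cdot}$ and the
Euclidean norm~$\norm{\cdot}$.

\subsection{Conjugates and biconjugates}
\label{sec:conjugates}

\begin{definition}[\cite{Suitable}]
\label{de:caprac}
Set $n(x)=x/\norm{x}$ for $x \neq 0$, and $n(0)=0$. The \emph{Caprac coupling}
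is $\cc(x,y)=\proscal{n(x)}{y}$. The \emph{conjugates} and the
\emph{biconjugate} of $f:\RR^d \to [-\infty,+\infty]$ are
\begin{equation}
f^{\pm\cc}(y)=\sup_{z\in\RR^d}\big[\pm\cc(z,y)-f(z)\big] \;, \qquad
f^{\cc\cc'}(x)=\sup_{y\in\RR^d}\big[\cc(x,y)-f^{\cc}(y)\big] \;.
\label{eq:conjugates}
\end{equation}
One calls $f$ \emph{Caprac-convex} when $f^{\cc\cc'}=f$.
\end{definition}

As the coupling is finite, the Moreau additions used in~\cite{Suitable} reduce
here to the ordinary one. Inserting the conjugate into the biconjugate, we get
\begin{equation}
f^{\cc\cc'}(x)=\sup_{y\in\RR^d}\,\inf_{z\in\RR^d}
\big[f(z)+\proscal{n(x)-n(z)}{y}\big] \;.
\label{eq:supinf}
\end{equation}
The choices $y=0$ and $z=x$ give, respectively, the two bounds
\begin{equation}
\inf f \leq f^{\cc\cc'}(x) \leq f(x) \;.
\label{eq:bounds}
\end{equation}

\subsection{The $l_0$ pseudonorm and its level sets}
\label{sec:lzero}

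For $x\in\RR^d$, let $\lzero(x)$ be the cardinality of the support
$\{i \mid x_i\neq 0\}$. For $k\in\{0,\ldots,d\}$, the \emph{level set}
$\level{k}$ is $\{x\in\RR^d \mid \lzero(x)\leq k\}$. Its \emph{characteristic
function} $\delta_{\level{k}}$ equals~$0$ on this set and $+\infty$ elsewhere.
For $K\subset\{1,\ldots,d\}$, we obtain $y_K$ from $y\in\RR^d$ by setting to
zero the components with index outside~$K$, and we put
\begin{equation}
\gauge{k}{y}=\max_{|K|\leq k}\norm{y_K} \;.
\label{eq:gauge}
\end{equation}
This is the \emph{$2$-$k$-symmetric gauge norm} if $k\geq 1$, and zero if $k=0$.

\section{Caprac conjugates and biconjugates by counting}
\label{sec:proof}

The following inequality is all that we need for the biconjugates.

\begin{lemma}
\label{le:counting}
For every $x\in\RR^d$, there is a vector $\bar y\in\RR^d$ such that
\begin{equation}
\lzero(x)-\lzero(z)\leq\proscal{n(x)-n(z)}{\bar y} \;, \quad
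\forall z\in\RR^d \;.
\label{eq:counting}
\end{equation}
\end{lemma}

\begin{proof}
If $x=0$, take $\bar y=0$. Otherwise, write $u=n(x)$ and $v=n(z)$, and let
$m=\min\{|u_i| \mid u_i\neq 0\}$. Normalization preserves supports, so at least
$\lzero(x)-\lzero(z)$ indices~$i$ satisfy $u_i\neq 0$ and $v_i=0$. Hence
\begin{align*}
m^2\big(\lzero(x)-\lzero(z)\big)
&\leq \norm{u-v}^2
\tag{each such index contributes at least $m^2$}
\\
&\leq 2-2\proscal{v}{u}
\tag{as $\norm{u}=1$ and $\norm{v}\leq 1$}
\\
&=\proscal{u-v}{2u} \;.
\end{align*}
Thus $\bar y=2u/m^2$, which depends only on~$x$, satisfies~\eqref{eq:counting}.
\end{proof}

We can now prove \cite[Theorem~8]{Suitable} in full.

\begin{theorem}[Chancelier and De Lara]
\label{th:main}
For every $k\in\{0,1,\ldots,d\}$,
\begin{subequations}
\begin{align}
\delta_{\level{k}}^{-\cc}=\delta_{\level{k}}^{\cc}
&=\gauge{k}{\cdot} \;,
\label{eq:a}
\\
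\delta_{\level{k}}^{\cc\cc'}
&=\delta_{\level{k}} \;,
\label{eq:b}
\\
\lzero^{\cc}
&=\max_{l=0,1,\ldots,d}\big[\gauge{l}{\cdot}-l\big] \;,
\label{eq:c}
\\
\lzero^{\cc\cc'}
&=\lzero \;.
\label{eq:d}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}

\noindent$\bullet$ Formula~\eqref{eq:a}.
A vector~$z$ lies in $\level{k}$ if and only if $z=z_K$ for some $K$ with
$|K|\leq k$. When $z=z_K$, the Cauchy-Schwarz inequality gives
\[
\cc(z,y)=\proscal{n(z)}{y_K}\leq\norm{y_K} \;,
\]
with equality for $z=y_K$ (even if $y_K=0$). Maximizing over~$K$, we get
$\delta_{\level{k}}^{\cc}(y)=\gauge{k}{y}$. Changing $\cc$ into $-\cc$ amounts
to changing $y$ into $-y$, which does not affect this value.
\medskip

\noindent$\bullet$ Formula~\eqref{eq:b}.
Let $f=\delta_{\level{k}}$. If $\lzero(x)\leq k$, both bounds
in~\eqref{eq:bounds} are zero. If $\lzero(x)>k$, Lemma~\ref{le:counting} gives
$\proscal{n(x)-n(z)}{\bar y}\geq 1$ for all $z\in\level{k}$. Taking $y=t\bar y$
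in~\eqref{eq:supinf}, we get $f^{\cc\cc'}(x)\geq t$ for all $t>0$, that is,
$f^{\cc\cc'}(x)=+\infty$.
\medskip

\noindent$\bullet$ Formula~\eqref{eq:c}.
Since $\lzero=\min_{l=0,\ldots,d}\big[\delta_{\level{l}}+l\big]$, we have
\[
\lzero^{\cc}(y)
=\sup_{z\in\RR^d}\,\max_{l=0,\ldots,d}\big[\cc(z,y)-\delta_{\level{l}}(z)-l\big]
=\max_{l=0,\ldots,d}\big[\delta_{\level{l}}^{\cc}(y)-l\big] \;,
\]
and we conclude by~\eqref{eq:a}.
\medskip

\noindent$\bullet$ Formula~\eqref{eq:d}.
By Lemma~\ref{le:counting}, for $f=\lzero$ and $y=\bar y$, the infimum
in~\eqref{eq:supinf} is at least $\lzero(x)$. Hence
$\lzero^{\cc\cc'}(x)\geq\lzero(x)$, and \eqref{eq:bounds} gives the reverse
inequality.
\end{proof}

As in \cite[Corollary~9]{Suitable}, ordinary convexity appears on the sphere.

\begin{corollary}
\label{co:sphere}
On the Euclidean unit sphere, $\lzero$ agrees with the convex lower
semicontinuous (lsc) function
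\[
x\in\RR^d\mapsto\sup_{y\in\RR^d}
\Big[\proscal{x}{y}-\max_{l=0,\ldots,d}\big[\gauge{l}{y}-l\big]\Big] \;.
\]
\end{corollary}

\begin{proof}
A supremum of affine functions is convex and lsc. When $\norm{x}=1$, we have
$n(x)=x$, so this supremum is $\lzero^{\cc\cc'}(x)$ by~\eqref{eq:c}, hence
$\lzero(x)$ by~\eqref{eq:d}.
\end{proof}

\section{Conclusion}

We have derived the four formulas of Chancelier and De~Lara from the
definitions. The Caprac-convexity of the $l_0$~pseudonorm and of its level sets
comes down to two facts: $\lzero$ lies above a concave quadratic function that
touches it at any prescribed point, and this quadratic function is affine on
the sphere. The symmetric gauge norms appear only as the values of the
conjugates, and the $k$-support norms are not needed.

\appendix

\section{Appendix}
\label{sec:appendix}

We give a closed formula for a convex extension of~$\lzero$
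in~\S\ref{sec:closed}, and we adapt the method to other norms
in~\S\ref{sec:norms}.

\subsection{A convex extension in closed form}
\label{sec:closed}

A familiar smoothing of~$\lzero$ is $\sum_i x_i^2/(x_i^2+\alpha)$, with a
constant $\alpha>0$ (see, for instance, \cite{Fuhrling}). It turns convex when
$\alpha$ is replaced by $1-\norm{x}^2$. This gives another convex lsc extension
than that of Corollary~\ref{co:sphere}, without any conjugacy.

\begin{proposition}
With the convention $0/0=0$, the function
\[
F(x)=\sum_{i=1}^d\frac{x_i^2}{x_i^2+1-\norm{x}^2}
\ \text{ if } \norm{x}\leq 1 \;, \qquad
F(x)=+\infty \ \text{ otherwise,}
\]
is convex and lsc on~$\RR^d$, and agrees with~$\lzero$ on the unit sphere.
\end{proposition}

\begin{proof}
On the sphere, the $i$th term is $1$ if $x_i\neq 0$, and $0$ otherwise. On the
closed unit ball, its denominator $b_i(x)=1-\sum_{j\neq i}x_j^2$ is at
least~$x_i^2$. So the term equals $\sup_{t\in\RR}\big[2tx_i-t^2b_i(x)\big]$,
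including when $b_i(x)=0$. For each~$t$, the bracket is convex and continuous
in~$x$, whence the result.
\end{proof}

\subsection{Normalization by an arbitrary norm}
\label{sec:norms}

We now use any norm $\triplenorm{\cdot}$ on~$\RR^d$ to define~$n$ in
Definition~\ref{de:caprac}; then \eqref{eq:supinf} and~\eqref{eq:bounds} still
hold. We write $\triplenorm{\cdot}_\star$ for the dual norm. By the Hahn-Banach
theorem, every $u$ with $\triplenorm{u}=1$ has a \emph{norming vector}, that
is, a vector~$y$ with $\proscal{u}{y}=\triplenorm{y}_\star=1$.

\begin{proposition}
\label{pr:norms}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $\lzero$ is constant on each segment contained in the unit sphere
of~$\triplenorm{\cdot}$.
\item[(ii)] $\varphi\circ\lzero$ is Caprac-convex for each nondecreasing
$\varphi:\{0,\ldots,d\}\to\RR\cup\{+\infty\}$.
\item[(iii)] $\lzero$ is Caprac-convex.
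\end{itemize}
\end{proposition}

\begin{proof}

\noindent$\bullet$ (i) implies (ii).
Let $f=\varphi\circ\lzero$. At $x=0$, the bounds in~\eqref{eq:bounds} coincide.
For $x\neq 0$, let $y$ be a norming vector of $u=n(x)$. The function
$v\mapsto\proscal{u-v}{y}$ is nonnegative on the unit ball. If it vanishes at a
point~$v$ of the ball, the segment $[u,v]$ lies in the sphere, so that
$\lzero(v)=\lzero(u)$. It therefore has a minimum $\epsilon>0$ on the compact
set $\{v \mid \triplenorm{v}\leq 1,\ \lzero(v)\leq\lzero(u)-1\}$. Using $ty$
in~\eqref{eq:supinf}, and separating the cases $\lzero(z)\geq\lzero(x)$ and
$\lzero(z)<\lzero(x)$, we get
\[
f^{\cc\cc'}(x)\geq\min\{f(x),\,\varphi(0)+t\epsilon\} \;, \quad \forall t>0 \;.
\]
Together with~\eqref{eq:bounds}, this gives $f^{\cc\cc'}(x)=f(x)$.
\medskip

\noindent$\bullet$ (ii) implies (iii). Take $\varphi(l)=l$.
\medskip

\noindent$\bullet$ (iii) implies (i).
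By~\eqref{eq:conjugates}, $\lzero$ is a supremum of affine functions on the
sphere, hence is convex on any segment $[u,v]$ contained in it. Let $s$ be the
size of the union of the supports of $u$ and~$v$. For all but finitely many
$t\in(0,1)$, we have
\[
s=\lzero\big((1-t)u+tv\big)\leq(1-t)\lzero(u)+t\lzero(v) \;.
\]
As $\lzero(u)\leq s$ and $\lzero(v)\leq s$, both are equal to~$s$.
\end{proof}

Suppose that erasing a nonzero component always strictly lowers
$\triplenorm{\cdot}$, and likewise $\triplenorm{\cdot}_\star$. This is so under
the orthant-strict monotonicity assumed in~\cite{Factorization}. Then a unit
vector and any of its norming vectors have the same support: otherwise, erasing
a component would lower one of the two norms below~$1$ and keep the scalar
product equal to~$1$. A norming vector of the midpoint of a segment of the
sphere is norming for all its points, so (i) holds. Thus,
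Proposition~\ref{pr:norms} also yields the biconjugate formula
of~\cite[Theorem~8]{Factorization}. It allows $\varphi$ to take the
value~$+\infty$, a case raised as a question after that theorem.

\end{document}
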